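# A conditional lower bound for approximating the total weighted completion time on nearly identical parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the weighted sum of job completion times can be approximated within a factor $1+\varepsilon$ when the machines differ slightly in speed. Speeds that agree up to a factor $1+\varepsilon$ can be ignored, and then the scheme of Skutella and Woeginger for identical machines applies. We show that every polynomially larger difference has a price. Assume that 3-SAT with $\nu$ clauses cannot be solved in time $2^{O(\nu^{1-\gamma})}$ for any $\gamma>0$. Then, for $0\le\alpha\le1$ and speeds within a factor $1+\varepsilon^\alpha$, no deterministic scheme runs in time $2^{O((1/\varepsilon)^{\beta})}$ times a polynomial with $\beta<1-\frac\alpha2$. For uniformly related machines this raises the lower bound on $\beta$ from $\frac12$ to $1$. Our hard instances have processing times and weights in a constant range and a constant number of jobs per machine. For this class we give a scheme that attains $\beta=1-\frac\alpha2$, up to a logarithmic factor in the exponent.

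**Key words:** scheduling theory, approximation scheme, running time, conditional lower bound, uniformly related machines

## 1 Introduction

**The problem.** An instance consists of $n$ jobs and $m$ machines. Job $j$ has a processing requirement $p_j>0$ and a weight $w_j>0$. Machine $i$ has a speed $s_i>0$ and needs $p_j/s_i$ uninterrupted time units for job $j$. We want to minimize $\sum_jw_jC_j$, where $C_j$ is the completion time of $j$. This is the problem $\mathrm Q\,||\sum w_jC_j$.

The *spread* of an instance is $\max_is_i/\min_is_i-1$. Spread zero gives the identical machine problem $\mathrm P\,||\sum w_jC_j$. An instance is *$K$-bounded* if $n\le Km$, and if any two processing requirements, as well as any two weights, are within a factor $K$ of each other.

**Complexity of the problem.** On each machine it is optimal to order the jobs by nonincreasing ratios $w_j/p_j$ (Smith 1956). Finding the best assignment to the machines is strongly NP-hard already for spread zero.

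For quantitative bounds we use the *Satisfiability Hypothesis* (SH) of Stearns & Hunt 1990. It says that for no $\gamma>0$ can 3-SAT with $\nu$ clauses be decided deterministically in time $2^{O(\nu^{1-\gamma})}$. SH is implied by the Exponential Time Hypothesis (ETH), see Impagliazzo, Paturi, & Zane 2001. A recent preprint [18, Section 13] refers to a refutation of ETH and therefore also works with SH. Nothing below relies on ETH, and our reductions are unconditional.

**Approximation schemes.** We say that a deterministic scheme has *exponent* $\beta$ if it finds a schedule of value at most $1+\varepsilon$ times the optimum in time $2^{O((1/\varepsilon)^\beta)}$ times a polynomial in the input size.

**Known results.** Skutella & Woeginger (2000) gave the first polynomial time approximation scheme for $\mathrm P\,||\sum w_jC_j$. They first treat instances whose ratios lie in a constant range, extending Alon, Azar, Woeginger, & Yadid 1998, and then concatenate schedules for such instances. Chekuri & Khanna (2001) found a scheme for arbitrary speeds. Epstein & Levin (2014) found one whose running time is a function of $\varepsilon$ times a polynomial.

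For the makespan, Chen, Jansen, & Zhang (2014) exclude exponents below $1$ under ETH. Minsum objectives behave differently. Chen, Tao, & Verschae (2022) show that the sum of squared loads on identical machines admits every exponent above $\frac12$ and, under ETH, none below $\frac12$. Setting $w_j=p_j$ transfers their lower bound to $\mathrm P\,||\sum w_jC_j$. We know of no stronger bound for $\mathrm Q\,||\sum w_jC_j$, even with arbitrary speeds.

**Contribution of this paper.** Fix $0\le\alpha\le1$ and a sufficiently large constant $K$. We prove that, under SH, the infimum of the exponents attainable on $K$-bounded instances of spread at most $\varepsilon^\alpha$ is exactly
$$1-\frac\alpha2$$
(Theorems 4.5 and 5.2). Three consequences follow under SH.

- No scheme for $\mathrm Q\,||\sum w_jC_j$ has an exponent below $1$. This holds even if the speeds differ by at most one percent and the ratios lie in a constant range, the case from which Skutella & Woeginger start.
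- On bounded instances, related machines are strictly harder to approximate than identical ones.
- On bounded instances, the exponent begins to grow exactly where the speeds can no longer be ignored.

The lower bound extends to every larger class of instances. The matching upper bound is proved for bounded instances only.

The idea is as follows. Record each position on a machine by the load before it and the weight after it, as in the two-dimensional Gantt charts of Eastman, Even, & Isaacs 1964. The exchange argument that Skutella & Woeginger use to derandomize their concatenation step shows that, on identical machines, all these points lie on one monotone curve. At the relevant resolution $\sqrt\varepsilon$, a curve has room for about $1/\sqrt\varepsilon$ constraints. We show that a spread of $\zeta$ can keep about $\sqrt{\zeta/\varepsilon}$ such curves apart while they still compete for common jobs. This makes room for about $\sqrt\zeta/\varepsilon$ constraints.

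Several ingredients have predecessors. Rounding to precision $\sqrt\varepsilon$ is taken from Chen et al. 2022. Bringmann, Dürr, & Węgrzycki (2026) encode groups of jobs by weights, and Koutecký & Zink (2020) use speeds to enforce prescribed loads; both papers concern exact algorithms. Sending constraints through a routing network is familiar from probabilistically checkable proofs, see Polishchuk & Spielman 1994.

**Organization of the paper.** Section 2 provides the source problem and a lemma on perturbed instances. Section 3 treats identical machines. The main construction is in Section 4, and the matching scheme is in Section 5.

## 2 Preliminaries

We write $Z^*$ for the optimal value of an instance.

We use the quasi-linear PCP theorem of Dinur 2007, which builds on Ben-Sasson & Sudan 2008, combined with the occurrence reduction of Papadimitriou & Yannakakis 1991. In polynomial time it turns a 3-SAT formula with $\nu$ clauses into one with $\nu\log^{O(1)}\nu$ clauses in which every variable occurs $O(1)$ times. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates a constant fraction of the new clauses.

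**Lemma 2.1.** *There are constants $k$ and $\gamma_0>0$ such that a 3-SAT formula with $\nu$ clauses can be turned in polynomial time into a system of $N\le\nu\log^{O(1)}\nu$ sets. Each set has between $1$ and $k$ elements, and each element lies in two or three sets. Moreover:*

- *(Yes) If the formula is satisfiable, some subsystem covers every element exactly once.*
- *(No) Otherwise, for every subsystem at least $\gamma_0N$ elements are not covered exactly once.*

*Proof.* Apply the theorem above, and add four new variables $a,b,c,d$ for each clause $\ell_1\vee\ell_2\vee\ell_3$. There is one set for each literal. Each variable gives an element that lies in its two literals. Each clause gives three elements, which lie in the sets $\{\neg\ell_1,a,b\}$, $\{\ell_2,b,c\}$, and $\{\neg\ell_3,c,d\}$, respectively.

Given truth values for $\ell_1,\ell_2,\ell_3$, these three elements can be covered exactly once if and only if the clause is satisfied. This proves (Yes). Conversely, given a subsystem, make a variable true if its positive literal is chosen. Every violated clause has a wrongly covered element among its own three and those of its three variables. Each element is counted $O(1)$ times, which proves (No). □

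We always assume that $N$ is sufficiently large. Our instances have a constant number of *kinds* of jobs, with $m$ jobs of each kind. A schedule is *proper* if every machine processes one job of each kind, in the order of the kinds and without idle time.

**Lemma 2.2.** *Fix finitely many pairs $(\bar p_h,\bar w_h)$ with strictly decreasing ratios $\rho_h=\bar w_h/\bar p_h$. There is $\omega>0$ with the following property. Suppose that there are $m$ jobs of each kind $h$, that their data are within a factor $e^\omega$ of $(\bar p_h,\bar w_h)$, and that all speeds are within a factor $e^\omega$ of $1$. Then every optimal schedule is proper.*

*Proof.* With the unperturbed data, a machine holding $n_h$ jobs of each kind $h$ has optimal cost
$$F(\mathbf n)=\frac12\sum_h(\rho_h-\rho_{h+1})\Big(\sum_{g\le h}n_g\bar p_g\Big)^2+\frac12\sum_hn_h\bar p_h\bar w_h ,$$
where the ratio after the last one is $0$. The quadratic part is positive definite. Hence there is $c>0$ with $F(\mathbf n)\ge F(\mathbf 1)+\nabla F(\mathbf 1)(\mathbf n-\mathbf 1)+c$ for all integral $\mathbf n\ne\mathbf 1$.

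Suppose that $B>0$ machines have $\mathbf n\neq\mathbf 1$. Their vectors sum to $B\cdot\mathbf 1$, so their true cost is at least $e^{-3\omega}B(F(\mathbf 1)+c)$. Redistributing their jobs properly costs at most $e^{3\omega}BF(\mathbf 1)$, which is less for small $\omega$. The order on each machine follows from Smith's rule. □

## 3 The lower bound for identical machines

The exponent $\frac12$ in this section is that of Chen et al. 2022. We include a short reduction because we need the bound for bounded instances. The freedom to choose weights also lets us work with numbers of linear size.

Take a set system from Lemma 2.1 and let $B:=2k+1$. Every set $A$ has two *groups* $A^+,A^-$ and one *block* $A$. Every element $e$ has two blocks $e^+,e^-$. Label the groups by distinct multiples $g(\cdot)$ of $B$ and the blocks by distinct multiples $\beta(\cdot)$ of $B$, all in $[0,O(N)]$. There are three kinds of jobs.

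1. For $A=\{e_0,\dots,e_{a-1}\}$, the group $A^\pm$ with label $g$ has first jobs with the numbers $x=g,\,g+1,\dots,g+a$.
2. The same group has second jobs with the numbers $y=\beta(e_i^\pm)-g-i$ for $0\le i<a$, and a *closing* second job with $y=\beta(A)-g$.
3. A block with label $\beta$ has third jobs whose numbers $z$ are $\beta$ plus an offset. Block $A$ has the offsets $0$ and $a$. Each of $e^+,e^-$ has as many jobs as there are sets containing $e$. In $e^+$ one offset is $1$ and the others are $0$. In $e^-$ one offset is $0$ and the others are $1$.

All three kinds have the same number $m=O(N)$ of jobs. Let $P$ be a large constant multiple of $N$, and give the three kinds the data
$$(p,w)=(P+x,\;3P),\qquad(P+y,\;2P+y-g),\qquad(P,\;P-z).$$
After scaling by $P$, Lemma 2.2 applies.

**Theorem 3.1.** *This $4$-bounded instance of $\mathrm P\,||\sum w_jC_j$ has integer data of size $O(N)$. One can compute $Z=O(N^3)$ in polynomial time such that $Z^*=Z$ in case (Yes), and $Z^*\ge Z+\gamma_0N/(2k)$ in case (No).*

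*Proof.* Consider a machine in a proper schedule, and let $g$ be the group label of its second job. The terms of its cost that involve two different jobs are $x(y-g)-(x+y)z$. Up to terms that depend on one job each, the cost therefore equals
$$E:=\tfrac12\big[(x+y-z)^2+(x-g)^2-(x\bmod B)^2\big].$$
Thus every proper schedule has value $Z+\sum E$ for a fixed $Z=O(N^3)$.

Call the machine *perfect* if its first two jobs are from the same group and $x+y=z$. Then $E=0$, and otherwise $E\ge\frac12$. Since $B>2k$, the third job of a perfect machine belongs to the block that occurs in the definition of $y$.

Call a group perfect if all its second jobs are on perfect machines. Its closing job then follows $x=g$ or $x=g+a$, and its $i$th second job follows $x=g+i$ or $x=g+i+1$. This leaves two possibilities. Either the closing job meets offset $0$ and all others meet offset $1$ (*up*), or the closing job meets offset $a$ and all others meet offset $0$ (*down*).

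Given an exact cover, put $A^+$ up and $A^-$ down if $A$ is in the cover, and do the reverse otherwise. This uses every third job once, so $Z^*=Z$.

Conversely, given a proper schedule, choose the sets $A$ for which $A^+$ is perfect and up. If $A^+$ is perfect for all $A\ni e$, these groups use up block $e^+$, and so $e$ is covered exactly once. In case (No), at least $\gamma_0N/k$ groups are therefore imperfect. □

## 4 The lower bound for nearly identical machines

Let $N^{-2}\le\zeta\le\zeta_1$, where $\zeta_1$ is a sufficiently small absolute constant. The letter $c$ stands for positive absolute constants that may change from line to line. The symbol $o(1)$ refers to $N\to\infty$, uniformly in $\zeta$.

Choose powers of two $R_1\le R_2$ with
$$4N\le R_1R_2=O(N)\qquad\text{and}\qquad R_1/R_2=\Theta(\sqrt\zeta).\tag{1}$$
An *address* is a point of $\{0,\dots,R_1-1\}\times\{0,\dots,R_2-1\}$. Let $q:=3k$.

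### 4.1 Laying out the set system

We first transform the set system so that it consists of translates of few patterns.

A *layout* is a set of *chains*, partitioned into *families*. A family $\varphi$ has an affine function $\lambda_\varphi$ with integer coefficients and slope $\Lambda_\varphi$. It also has offsets $t_{\varphi,1},\dots,t_{\varphi,q}\in\mathbb Z^2$. A chain $v$ in $\varphi$ has an address $x_v$, its *anchor*, and it has the $q$ *sites*
$$\big(h,\ \lambda_\varphi(h),\ x_v+t_{\varphi,h}\big),\qquad h=1,\dots,q,$$
whose last components must be addresses. Different families must have different slopes, and different chains of one family must have different anchors.

A site is *shared* if it belongs to at least two chains. A *marking* selects, at every shared site, one of the chains to which the site belongs. A chain is *split* if it is selected at some but not all of its shared sites.

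**Lemma 4.1.** *One can compute in polynomial time a layout with $m=O(N\log N)$ chains in which every site belongs to at most three chains. All $|\Lambda_\varphi|$ and $|\lambda_\varphi(h)|$, $1\le h\le q$, are at most a number $M=\Theta(\log^2N)$. In case (Yes), some marking has no split chain. In case (No), every marking has at least $\gamma_0N/k$ split chains.*

*Proof.* Color the elements greedily with colors $1,\dots,q-1$ so that the elements of each set get distinct colors. Give the sets distinct addresses $x_0(A)$.

Fix a color $i$. Reserve for every element of color $i$ its own four addresses $(a,4b),\dots,(a,4b+3)$. Choose a permutation of the addresses that sends $x_0(A)$ to an address reserved for $e$ whenever $A$ contains an element $e$ of color $i$.

View addresses as strings of $L=\log_2(R_1R_2)$ bits. By Beneš 1965, every permutation of $\{0,1\}^L$ is a product of $2L-1$ permutations, each of which changes only one fixed bit position. Such a product can be found in time polynomial in $2^L$. For each set $A$ with an element $e$ of color $i$, let $x_t^i(A)$ be the image of $x_0(A)$ after $t$ factors, $0\le t<2L$. Let $x^i_{2L}(A)$ be the first address reserved for $e$. Then $x^i_t$ is injective for $t<2L$. For fixed $i$ and $t$, the step $x^i_t(A)-x^i_{t-1}(A)$ takes at most three values.

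The *root* family has $\lambda\equiv0$, zero offsets, and a chain with anchor $x_0(A)$ for each set $A$. The other families are defined by integers $U_{i,t}$ and $W_{i,t,o}$ to be chosen later, where $U_{i,0}:=0$. For each color $i$, each $1\le t\le2L$, and each step $o$ that occurs, we create two families. Each has one chain for every set $A$ whose step is $o$.

- In the *first* family, $\lambda(i)=U_{i,t-1}$ and $\lambda(i+1)=W_{i,t,o}$. The anchor is $x^i_{t-1}(A)$. The offset is $o$ at $h=i+1$ and zero elsewhere.
- In the *second* family, $\lambda(i)=U_{i,t}$ and $\lambda(i+1)=W_{i,t,o}$. The anchor is $x^i_t(A)$, and all offsets are zero.

There are $O(\log N)$ families. As linear forms in the unknown integers, their slopes are pairwise distinct. The values of two families at some $h$ are the same form only if both pass by construction through one point $(i,U_{i,t})$ or $(i+1,W_{i,t,o})$ with abscissa $h$. To exclude all other coincidences, we must keep $O(\log^2N)$ nonzero linear forms from vanishing. Choosing the unknowns one by one achieves this with values of size $O(\log^2N)$.

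The shared sites are now exactly the following. For each element $e\in A$, the root chain of $A$ starts a path that alternates between first and second chains of $A$. Neighbors on this path share a site that belongs to no other chain. The path ends with a second chain, and the last chains of the paths for $e$ share one further site.

Given an exact cover, select at all their shared sites the root and second chains of the sets in the cover, and the first chains of the other sets. This is a marking without split chains.

Conversely, given a marking, choose the sets whose root chain is selected at all its shared sites. If no chain of $A$ is split, then the last chain of each of its paths is selected precisely when $A$ is chosen. Hence every wrongly covered element lies in a set that has a split chain. □

### 4.2 Constructing the instance

Put $\eta:=M^{-4}$ and $r:=\eta^3$. Every chain contributes one machine and $2q+1$ jobs. In order, the kinds are
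$$\text{head},\ \text{site job }1,\ \text{spacer }1,\ \text{site job }2,\ \dots,\ \text{spacer }q-1,\ \text{site job }q,\ \text{tail}.$$
Heads, spacers, and tails are called *private* jobs. The *product* of a job is $d=pw$. To *shift* a job by $\theta$ means to replace $(p,w)$ by $(pe^\theta,we^{-\theta})$.

**Site jobs.** For a site $(h,\lambda,(a_1,a_2))$ let
$$y:=\frac{ra_1}{R_1},\qquad b:=2e^y-1,\qquad T:=8^h\exp\Big(\eta\lambda+2hy+\frac{ra_2}{R_2}\Big).$$
Every chain to which the site belongs contributes a site job with
$$p=\frac{bT}{1+b},\qquad w=\frac bT .$$

**Machines.** Let $v$ be a chain of family $\varphi$ with anchor $(a_1,a_2)$, and let $y_h,b_h,T_h$ be the numbers of its sites. Define
$$z:=-\eta\Lambda_\varphi-\frac{ra_1}{R_1},\qquad s:=1-\zeta e^z,\qquad f_h:=1-2\zeta e^{z+y_h}.$$
The machine of $v$ has speed $s$. Notice that $z+y_h$, and hence $f_h$, depends only on $\varphi$ and $h$. The definitions give
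$$s(1+b_h)=f_h+b_h.\tag{2}$$
Let $S_h:=T_hf_h/(f_h+b_h)$. By (2), site job $h$ satisfies
$$p=s(T_h-S_h),\qquad w=\frac{f_h}{S_h}-\frac{f_h}{T_h}.\tag{3}$$

**Private jobs.** The private jobs of $v$ are

- the head, with $p=sS_1$ and $w=(1-M^2z)/p$;
- spacer $h$, with $p=s(S_{h+1}-T_h)$ and $w=f_h/T_h-f_{h+1}/S_{h+1}$;
- the tail, with $w=f_q/T_q$ and $p=(1-M^2z)/w$.

If the jobs of $v$ run in order at speed $s$, site job $h$ occupies the interval $[S_h,T_h]$.

**The perturbation.** So far every shared site has two or three identical jobs. We shift one of them by $\delta$ and the others by $-\delta$. Here $\delta:=c_1r/R_2$ for a small constant $c_1>0$ that is fixed below.

Observe that $|z|\le2M\eta$. Up to factors $1+O(\zeta)+o(1)$, we have $s=1$, $S_h=8^h/2$, and $T_h=8^h$, and the data of each job depend only on its kind. In this limit the head has ratio $\frac1{16}$, a site job or spacer on $[S,T]$ has ratio $1/(ST)$, and the tail has ratio $8^{-2q}$. These ratios strictly decrease. Thus the instance is $K$-bounded for an absolute constant $K$, and its optimal schedules are proper by Lemma 2.2. Its spread is $O(\zeta M\eta)=o(\zeta)$.

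A *class* consists of all chains with the same value of $z$, together with their machines and private jobs. The values of $z$ of two classes differ by at least $r/R_1$. They differ by at least $\eta/2$ if the families are different. Two chains of one class lie in the same family and differ only in $a_2$. The unperturbed jobs of one are therefore obtained from those of the other by a common shift.

### 4.3 Binding the jobs to speeds

We bound the cost of a machine job by job, as in the dual of a time-indexed linear program. For $f>0$ and $f'\ge0$ let
$$G(p,w;s,f,f'):=\min_{S>0}\ \big(wT+f'\ln T-f\ln S\big),\qquad\text{where }T=S+p/s .$$
The minimum is attained at the unique positive solution $S$ of
$$w=\frac fS-\frac{f'}T.\tag{4}$$
We have $\partial G/\partial w=T$ at this solution. Rescaling $S$ shows that
$$G(p,w;s,f,f')=G(1,pw;s,f,f')+(f'-f)\ln p.\tag{5}$$

Let $\kappa$ be a class with parameters $s,f_1,\dots,f_q$, and let $j=(p,w)$ be any job. Put $G_\kappa(j):=G(p,w;s,f,f')$, where $(f,f')$ is $(f_h,f_h)$ for site job $h$, $(f_h,f_{h+1})$ for spacer $h$, and $(f_q,0)$ for a tail. For a head put $G_\kappa(j):=pw/s+f_1\ln(p/s)$.

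The logarithms telescope. Hence one job of each kind, processed in order at the speed of $\kappa$, gives
$$\sum_jw_jC_j\ \ge\ \sum_jG_\kappa(j).\tag{6}$$
By (3), (4), and the definition of the private jobs, equality holds for the unperturbed jobs of a chain of class $\kappa$.

A job *fits* $\kappa$ if it has the same product as the jobs of its kind in the chains of $\kappa$.

**Lemma 4.2.** *A private job fits only its own class. For each kind there are numbers $u(j)$ and $\chi_\kappa$ such that, for all jobs $j$ of this kind and all classes $\kappa$,*
$$G_\kappa(j)-u(j)-\chi_\kappa\ \begin{cases}=0&\text{if $j$ fits }\kappa,\\ \ge c\,\zeta\,(r/R_1)^2&\text{otherwise.}\end{cases}$$

*Proof.* **Site jobs.** Fix $h$ and $\kappa$. Write $f$ and $b_*$ for the values of $f_h$ and $b_h$ in this class. By (5), $G_\kappa(j)$ depends only on the product $d$ of $j$. Let
$$u(j):=G(1,d;1,1,1),\qquad H(d):=G(1,d;s,f,f)-G(1,d;1,1,1).$$
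By (4), the values of $wT$ at the two minima in $H$ are the positive numbers $\tilde b$ and $b$ with
$$\frac{s\tilde b^2}{f+\tilde b}=d=\frac{b^2}{1+b}.$$
Thus $d\cdot H'(d)=\tilde b-b$. For a job of the instance, $b$ is the number attached to its site. Equation (2) yields
$$d-\frac{sb^2}{f+b}=\frac{b^2\,(1-s)\,(b-b_*)}{(1+b)(f+b)}.$$
The function $t\mapsto st^2/(f+t)$ has derivative between $0$ and $1$, and $1-s\ge\zeta/2$. For $b$ near $1$, the difference $\tilde b-b$ therefore has the sign of $b-b_*$ and absolute value at least $c\zeta|b-b_*|$.

Let $d_*:=b_*^2/(1+b_*)$ and $\chi_\kappa:=H(d_*)$. Integration gives $H(d)-\chi_\kappa\ge c\zeta(b-b_*)^2$. If $j$ does not fit $\kappa$, then $|b-b_*|\ge r/R_1$, and the claim follows.

**Private jobs.** Fix a kind, and order the classes by increasing $z$. Let $\Delta$ denote the increment of a parameter from one class to a later one. We have $\Delta s=-(1+o(1))\zeta\Delta z$. Within a family, $\Delta f_h=0$. Between different families, $\Delta z\ge\eta/2$ and
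$$\Delta f_h=2\Delta s+O(\zeta r)=(2+o(1))\Delta s.\tag{7}$$

Let $\kappa<\kappa'$ be consecutive classes and $D:=G_{\kappa'}-G_\kappa$. We show that
$$D(j)-D(j')\ \ge\ c\,\zeta(\Delta z)^2\tag{8}$$
whenever the class of $j$ is at most $\kappa$ and the class of $j'$ is at least $\kappa'$.

*Heads and tails.* The product $1-M^2z$ strictly decreases with $z$, and $d_j-d_{j'}\ge M^2\Delta z$. For heads,
$$D(j)-D(j')=\Delta(1/s)\,(d_j-d_{j'})+\Delta f_1\ln(p_j/p_{j'}).$$
The first term is at least $\frac12\zeta M^2(\Delta z)^2$. The second vanishes within a family. Otherwise it is $O(\zeta\Delta z\cdot M\eta)=O(\zeta M(\Delta z)^2)$, because $\ln p$ varies by $O(M\eta)$ over all heads. This proves (8).

For a tail, $G_\kappa(j)=d/s+f_q\ln w+f_q-f_q\ln f_q$. Since $\ln w$ varies by $O(M\eta)$ over all tails, the same argument applies.

*Spacers.* Spacer $h$ of a chain has product $d=s(\varrho-1)(f_h-f_{h+1}/\varrho)$, where $\varrho:=S_{h+1}/T_h$. By (2), $S_{h+1}=T_{h+1}f_{h+1}/(2se^{y_{h+1}})$. Inserting the definition of $T$ gives
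$$\ln\varrho=\ln4-z+\ln(f_{h+1}/s)+\xi ,$$
where $\xi=O(r)$ depends only on the family and on $h$.

Between any two classes, $\Delta\xi=o(\Delta z)$, and the increments of $s,f_h,f_{h+1}$ are $O(\zeta\Delta z)$. The derivative of $(\varrho-1)^2/\varrho$ with respect to $\ln\varrho$ is $\frac{15}4$ at $\varrho=4$. Consequently
$$\Delta d=-\big(\tfrac{15}4+O(\zeta)+o(1)\big)\Delta z\le-3\Delta z .$$
So the product strictly decreases with $z$ here as well, and $d_j-d_{j'}\ge3\Delta z$.

By (5) we can write
$$D(j)=\hat D(d_j)+(\Delta f_{h+1}-\Delta f_h)\ln p_j .$$
The derivative $\hat D'(d)$ is the increment, from $\kappa$ to $\kappa'$, of the solution $T>1/s$ of
$$d=\frac f{T-1/s}-\frac{f'}T .$$
All arguments $(d,s,f,f')$ lie within $O(\zeta)+o(1)$ of $(\frac94,1,1,1)$. At this point $T=\frac43$, and implicit differentiation gives
$$\Big(\frac{\partial T}{\partial s},\frac{\partial T}{\partial f},\frac{\partial T}{\partial f'}\Big)=\frac{16}{135}\Big(-9,\ 3,\ -\frac34\Big).$$
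Up to an error $O(\zeta)+o(1)$, the quotient $\hat D'(d)/|\Delta s|$ is therefore $\frac{16}{15}$ within a family and, by (7), $\frac8{15}$ between families. In both cases $\hat D'(d)\ge\zeta\Delta z/3$, and so $\hat D(d_j)-\hat D(d_{j'})\ge\zeta(\Delta z)^2$. The logarithmic term vanishes within a family. Otherwise it is $O(\zeta r)=o(\zeta(\Delta z)^2)$ by (7). This proves (8).

*Choice of $u$ and $\chi$.* For consecutive classes, let $\chi_{\kappa'}-\chi_\kappa$ be the midpoint between the smallest $D(j)$ and the largest $D(j')$ in (8). As $\kappa$ moves away from the class of a job $j$ in either direction, $G_\kappa(j)-\chi_\kappa$ then increases by at least $c\zeta(r/R_1)^2$ in every step. Let $u(j)$ be its value at the class of $j$. □

### 4.4 Proving the gap

Let $Z_0$ be the total cost of running the unperturbed jobs of every chain on its own machine. The *excess* of a machine in a proper schedule is its cost minus the sum of $u(j)+\chi_\kappa$ over its jobs, where $\kappa$ is the class of the machine. Shifting a site job does not change $u(j)$. By Lemma 4.2 and the equality case of (6), every proper schedule has value $Z_0$ plus the sum of the excesses.

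For a chain $v$ with speed $s$ and unperturbed jobs $(p_\ell,w_\ell)$, put $\mu_{\ell\ell'}:=p_\ell w_{\ell'}/s=\Theta(1)$. Let $E_v=O(1)$ be half the sum of $\mu_{\ell\ell'}$ over the pairs $\ell<\ell'$ in which exactly one job belongs to a shared site. Define
$$Z_1:=Z_0+\delta^2\sum_vE_v .$$

**Lemma 4.3.** *In case (Yes), $Z^*\le Z_1+O(\delta^3m)$. In case (No), $Z^*\ge Z_1+c\,\delta^2N-O(\delta^3m)$.*

*Proof.* In a proper schedule, associate with each chain $v$ the machine that processes its head. Call $v$ *regular* if this machine has the speed of $v$ and processes only private jobs of $v$ and jobs of the sites of $v$. We estimate its excess.

If some job does not fit the class of the machine, then (6), Lemma 4.2, and (1) show that the excess is at least $c(r/R_2)^2$.

Suppose that all jobs fit. Then the machine has the class of $v$, and its $\ell$th job is the $\ell$th unperturbed job of $v$ shifted by some $\theta_\ell$. The head has shift $0$. The cost is $\sum_{\ell\le\ell'}\mu_{\ell\ell'}e^{\theta_\ell-\theta_{\ell'}}$. Inequality (6) holds for every vector $\theta$ and is tight at $\theta=0$. Its right hand side is affine in $\theta$, so it is the tangent plane of the cost at $0$. The excess is therefore exactly
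$$\sum_{\ell<\ell'}\mu_{\ell\ell'}\,\psi(\theta_\ell-\theta_{\ell'}),\qquad\text{where }\psi(t):=e^t-1-t.\tag{9}$$

If $v$ is not regular, some job is a private job of another chain of the same class, or it belongs to another site with the same $h$ and $y$. In both cases $|\theta_\ell|\ge r/R_2-\delta$. The term of (9) that pairs this job with the head is at least $c(r/R_2)^2$. We can thus fix $c_1$ so small that every irregular chain has excess at least $\delta^2(E_v+1)$.

If $v$ is regular, then $\theta_\ell=\pm\delta$ at shared sites and $\theta_\ell=0$ elsewhere. If all signs agree, (9) equals $\delta^2E_v+O(\delta^3)$. If both signs occur, call $v$ *mixed*. In that case (9) is at least $\delta^2(E_v+c)-O(\delta^3)$.

In case (Yes), take a marking without split chains and run every chain on its own machine. At each shared site, give the job shifted by $+\delta$ to the selected chain. All chains are regular and none is mixed, which proves the first claim.

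In case (No), take an optimal schedule. If all chains of a shared site are regular, their machines process all jobs of that site. We then select the chain that holds the job shifted by $+\delta$. At the other shared sites we select arbitrarily. Every split chain is mixed, or is irregular, or shares a site with an irregular chain. A chain shares sites with at most $2q$ others. By Lemma 4.1, at least $\gamma_0N/(k(2q+1))$ chains are mixed or irregular. This proves the second claim. □

**Theorem 4.4.** *There are absolute constants $K$ and $\zeta_1>0$ with the following property. Given a set system from Lemma 2.1 with $N$ sufficiently large and a rational $\zeta\in[N^{-2},\zeta_1]$, one can compute in polynomial time a $K$-bounded instance of spread at most $\zeta$ and a number $Z$ such that*
$$Z^*\le Z\ \text{ in case (Yes)},\qquad Z^*>\Big(1+\frac{\sqrt\zeta}{N\log^{50}N}\Big)Z\ \text{ in case (No)}.$$

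*Proof.* By (1), $\delta^2=\Theta(r^2\sqrt\zeta/N)$, and $r=\Theta(\log^{-24}N)$. Moreover, $Z_1=\Theta(m)$ and $m=O(N\log N)$. Hence $\delta^3m=o(\delta^2N)$, and the relative gap in Lemma 4.3 is at least $c\sqrt\zeta/(N\log^{49}N)$.

All data and $Z_1$ are given by explicit formulas, and we replace them by rationals with relative error $N^{-4}$. This changes the value of every schedule by a factor $1+O(N^{-4})$, which is negligible against the gap. The spread remains below $\zeta$. Choose $Z$ in the middle of the gap. □

The main result follows.

**Theorem 4.5.** *Assume SH. There is a constant $K$ such that, for all fixed $0\le\alpha\le1$ and $\zeta_0>0$, no scheme for $K$-bounded instances of spread at most $\zeta_0\varepsilon^\alpha$ has an exponent smaller than $1-\frac\alpha2$.*

*Proof.* Let $\hat N:=N\log^{50}N$. For $\alpha<1$, apply Theorem 4.4 with
$$\zeta=c_2\hat N^{-2\alpha/(2-\alpha)}\qquad\text{and}\qquad\varepsilon=\sqrt\zeta/\hat N=\sqrt{c_2}\,\hat N^{-2/(2-\alpha)},$$
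rounded down in turn to nearby rationals. Since $\zeta/\varepsilon^\alpha=O(c_2^{1-\alpha/2})$, a small constant $c_2$ ensures $\zeta\le\min\{\zeta_1,\zeta_0\varepsilon^\alpha\}$. Since $\alpha<1$, we also have $\zeta\ge N^{-2}$ for large $N$. For $\alpha=1$, apply Theorem 3.1 with $\varepsilon=c/N^2$.

In both cases a $(1+\varepsilon)$-approximate schedule separates (Yes) from (No), and
$$(1/\varepsilon)^{1-\alpha/2}=O(\hat N)\le\nu\log^{O(1)}\nu .$$
A scheme with a smaller exponent would decide 3-SAT in time $2^{O(\nu^{1-\gamma})}$ for some $\gamma>0$. □

## 5 The matching approximation scheme for bounded instances

Fix $K$, and let the constants in this section depend on it. Consider a $K$-bounded instance of spread $\zeta\le1$, and let $\varepsilon\le\frac14$.

After scaling, $p_j,w_j\in[1,K]$ and $\sigma_i:=1/s_i\in[1,1+\zeta]$. Only the $n$ fastest machines matter, so we may assume $m\le n$. Then $Z^*\ge m$, and an additive error $O(\varepsilon m)$ suffices. In an optimal schedule no machine has more than $2K(K+1)$ jobs. Otherwise its last job would finish earlier at the end of a machine with at most $K$ jobs.

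**Many machines.** Suppose that $m\ge\varepsilon^{-3}$. Round all $p_j$, $w_j$, and $\sigma_i$ up to multiples of $\varepsilon$. The configuration linear program has one variable for each machine type and each multiset of at most $2K(K+1)$ job types. It has one equation for each of the $O(\varepsilon^{-2})$ job and machine types, and its value is at most $Z^*+O(\varepsilon m)$.

Round down a basic optimal solution. This leaves $O(\varepsilon^{-2})$ machines free, with $O(1)$ unassigned jobs per free machine. Distributing these jobs evenly costs $O(\varepsilon^{-2})=O(\varepsilon m)$. From now on we assume $m<\varepsilon^{-3}$.

**Averaging the speeds.** Let $\tau:=\lceil\sqrt{1+\zeta/\varepsilon}\,\rceil$, and sort the machines by nondecreasing $\sigma_i$. Divide them into $O(\tau)$ groups of consecutive machines, each with at most $\lceil m/\tau\rceil$ members whose values $\sigma_i$ differ by at most $\zeta/\tau$. Replace each $\sigma_i$ by the mean $\bar\sigma_g$ of its group $g$.

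In an optimal schedule of the original instance, let $F_i=O(1)$ be the cost of the jobs on machine $i$ at unit speed. We may assume that $F_i$ is nonincreasing in $i$. Averaging raises the value by
$$\sum_g\sum_{i\in g}(\bar\sigma_g-\sigma_i)\Big(F_i-\min_{i'\in g}F_{i'}\Big)\ \le\ \frac m\tau\cdot\frac\zeta\tau\cdot F_1\ =\ O(\varepsilon m).$$
Conversely, take a schedule of the averaged instance. Within each group, give the more expensive job sequences to the faster machines. By Chebyshev's sum inequality, the true value is at most the averaged value. It therefore suffices to approximate the averaged instance.

**Guessing the curves.** A *junction* is a position on a machine before or after a job. We identify it with the pair $(x,y)$, where $x$ is the processing requirement before it and $y$ is the weight after it.

**Lemma 5.1.** *In an optimal schedule, any two junctions on machines of equal speed satisfy $(x-x')(y-y')\le0$.*

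*Proof.* This is clear on a single machine. On two machines of speed $s$, exchanging the jobs after the junctions changes the value by $-(x-x')(y-y')/s$. □

Let $\delta\le\frac12$ be a rational number of order $\sqrt\varepsilon$. Take an optimal schedule of the averaged instance, and round the coordinates of its junctions down to multiples of $\delta$. The inequality of Lemma 5.1 is preserved, so distinct rounded points of one group have distinct values $x-y$. Each group thus has $O(1/\delta)$ points, out of $O(1/\delta^2)$ candidates. We enumerate all $2^{O((\tau/\delta)\log(1/\varepsilon))}$ choices of such point sets.

**Placing the jobs.** A *placement* assigns to every job $j$ a group $g$ and an arc from a point $(x,y)$ of $g$ to a point $(x',y')$ of $g$, such that
$$|x'-x-p_j|\le\delta\qquad\text{and}\qquad|y-y'-w_j|\le\delta.$$
The *price* of this choice is $\bar\sigma_g\big(w_jx'+(p_j-x'+x)\,y\big)$.

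The placement is *balanced* if two conditions hold in every group $g$. Indegree equals outdegree at all points with $x,y>0$, and at most $|g|$ arcs leave points with $x=0$. For the correct guess, the optimal schedule gives a balanced placement.

Every arc increases $x$ and decreases $y$ by at least $\frac12$. In a balanced placement, the arcs of group $g$ therefore decompose into at most $|g|$ paths from $x=0$ to $y=0$, each with $O(1)$ arcs. We put each path on its own machine.

Consider a path $(x_0,y_0),\dots,(x_t,y_t)$. Write its jobs as $p_\ell=x_\ell-x_{\ell-1}+a_\ell$ and $w_\ell=y_{\ell-1}-y_\ell+a'_\ell$. Its cost at unit speed is
$$\sum_\ell w_\ell\Big(x_\ell+\sum_{i\le\ell}a_i\Big)=\sum_\ell\big(w_\ell x_\ell+a_\ell\,y_{\ell-1}\big)+\sum_{i\le\ell}a_ia'_\ell .$$
The last sum is $O(\delta^2)$. Hence the total price and the value of the schedule differ by $O(\varepsilon m)$, both for these schedules and for the optimal one. A cheapest balanced placement over all guesses is therefore good enough.

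For each guess we find one by dynamic programming over the jobs. The state records outdegree minus indegree at each of the $O(\tau/\delta)$ points. Since $n\le K\varepsilon^{-3}$, there are $2^{O((\tau/\delta)\log(1/\varepsilon))}$ states. Finally, $\tau/\delta=O(\sqrt{\zeta+\varepsilon}/\varepsilon)$. Dividing $\varepsilon$ by a suitable constant gives the following result.

**Theorem 5.2.** *For every fixed $K$, $K$-bounded instances of spread $\zeta\le1$ can be approximated within a factor $1+\varepsilon$ in time*
$$2^{O\left(\frac{\sqrt{\zeta+\varepsilon}}{\varepsilon}\log\frac1\varepsilon\right)}$$
*times a polynomial in the input size. In particular, for $0\le\alpha\le1$ and spread at most $\varepsilon^\alpha$, every exponent larger than $1-\frac\alpha2$ is attainable on these instances.*

## References

[1] N. Alon, Y. Azar, G. J. Woeginger, and T. Yadid. Approximation schemes for scheduling on parallel machines. *Journal of Scheduling*, 1:55–66, 1998.

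[2] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, New York, 1965.

[3] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38:551–607, 2008.

[4] K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[5] C. Chekuri and S. Khanna. A PTAS for minimizing weighted completion time on uniformly related machines. In *Proceedings of ICALP*, 2001.

[6] L. Chen, K. Jansen, and G. Zhang. On the optimality of approximation schemes for the classical scheduling problem. In *Proceedings of SODA*, 2014. arXiv:1310.0398.

[7] L. Chen, L. Tao, and J. Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. In *Proceedings of SODA*, 2022. arXiv:2107.06261.

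[8] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12, 2007.

[9] W. L. Eastman, S. Even, and I. M. Isaacs. Bounds for the optimal scheduling of $n$ jobs on $m$ processors. *Management Science*, 11:268–279, 1964.

[10] L. Epstein and A. Levin. Minimum total weighted completion time: Faster approximation schemes. arXiv:1404.1059, 2014.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[12] M. Koutecký and J. Zink. Complexity of scheduling few types of jobs on related and unrelated machines. arXiv:2009.11840, 2020.

[13] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[14] A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. In *Proceedings of STOC*, 1994.

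[15] M. Skutella and G. J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. *Mathematics of Operations Research*, 25:63–75, 2000.

[16] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3:59–66, 1956.

[17] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23:209–225, 1990.

[18] An EPTAS for makespan minimization on uniform machines. Preprint, arXiv:2612.07761, 2026.
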